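# Minimax Efficient Distributed Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner who can neither pay nor persuade myopic agents can still make them experiment by withdrawing options. Lobel, Mani and Reed showed that irrevocably discarding arms gives logarithmic regret with $12\log T$ agents when all arms are separated, and asked how separation, the number of agents and regret trade off in general. We answer this question up to polylogarithmic factors, for any number of agents $I$ and arms $J$. With total effort $N=IT$, the minimax regret per unit of drift is of order

$$\sqrt{JN}\;+\;J^{1/3}N^{2/3}\Big(\frac{3J-3}{3J-2}\Big)^{I}\;+\;2^{-I}N .$$

The middle term is a cost of decentralization that is absent with two arms. Because of it, about $\frac J2\log T$ agents are necessary and sufficient to match the centralized worst case, and about $J\log T$ to match the centralized regret at every gap simultaneously. These statements follow from one theorem that characterizes all achievable gap-dependent guarantees. The optimal policy deliberately discards arms that may be best, and it does not need to know how the agents form their beliefs.

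## 1. Introduction

Many organizations learn through people who have no reason to experiment. A physician prescribes what has worked for her own patients, and a sales agent promotes what has sold in his own territory. A regulator or a head office sees all the outcomes, but often its only instrument is to take an option off the list.

Lobel et al. [2025] model this situation as a continuous-time bandit with $J$ arms, $I$ myopic agents and a horizon $T$. They show that with $12\log T$ agents, discarding arms once they are proven inferior yields logarithmic regret. The number of agents does not depend on $J$. However, their bound deteriorates with the smallest difference between any two drifts, so it says nothing about the worst-case regret that they pose as the planner's objective. Their first open problem is to find the tradeoff between separation, the number of agents and regret. We solve that problem, and with it the minimax problem, up to polylogarithmic factors.

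The difficulty can be seen with three drugs. Suppose that every physician has settled on one of the first two, that these perform almost equally, and that the third was abandoned after a few bad outcomes. Nobody will try the third again unless one of the first two is withdrawn. Withdrawing one now risks a small loss that lasts forever. Waiting until they can be told apart risks a large loss in the meantime, because the third drug may be the best. The records do not settle the matter, since a good drug that was unlucky everywhere looks like a bad drug.

We show that this dilemma determines the cost of decentralization. For fixed $J$ and $I=c\log T$ agents, the minimax regret grows like $T$ raised to the power

$$\max\Big\{\frac12,\ \ \frac23-c\log\frac{3J-2}{3J-3},\ \ 1-c\log 2\Big\}.$$

All three regimes occur for every $J\ge3$. Thus the number of agents needed for the centralized rate $\sqrt T$ is linear in the number of arms. With 25 arms, $12\log T$ agents no longer suffice under any policy. With 100 arms they leave a regret of about $T^{0.626}$.

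Our main theorem is more general. Given any target for the regret as a non-increasing function of the gap, it determines whether the target can be met. The answer is expressed through one explicit random variable, the conditional probability that all agents neglect the best arm.

The policy that attains these bounds has two modes. At first it discards only arms that are demonstrably inferior, and it periodically tests whether a neglected arm could plausibly be the best. When this becomes plausible enough, it starts to break near-ties by force, which pushes agents back to arms they had abandoned. The same guarantee holds for a broad class of agents who are not myopic.

## 2. Related Work

In the centralized problem, the optimal regret at gap $\Delta$ is of order $\min\{J/\Delta,\sqrt{JN}\}$ up to logarithms (Lai and Robbins [1985], Auer et al. [2002a,b]). This is our benchmark. Our first mode is a form of action elimination (Even-Dar et al. [2006]).

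The literature on incentivized exploration uses payments (Frazier et al. [2014]) or information design (Kremer et al. [2014], Immorlica et al. [2020]). Banihashem et al. [2023] quantify the failure of myopic learning without such interventions. Immorlica et al. [2020] and Hedden and Raghavan [2026] study independent groups of myopic agents as a source of exploration. In none of these papers does the planner act by discarding arms.

The closest paper is Lobel et al. [2025]. We use their model, their description of myopic behavior through lower envelopes, which builds on Mandelbaum [1987], and a version of their anchor rate. Besides their upper bound, they show that $o(\log T)$ agents are insufficient. They also state a negative result for tied arms, which our results correct (Section 5.3). We know of no earlier matching worst-case bounds for this model.

The rate $J^{1/3}N^{2/3}$ is known from single-pass streaming bandits, where limited memory forces the learner to discard arms (Maiti et al. [2021], Wang [2023], He et al. [2024]). Ye et al. [2025] give gap-dependent tradeoffs in that setting. From this literature we borrow the shape of a hard instance, in which near-ties stand in front of a possibly excellent arm, and the device of keeping one incumbent (Assadi and Wang [2020]). A streaming learner chooses what to sample, and an adversary hides the last arm. Our planner chooses no samples, and an arm is hidden only by a rare event that leaves evidence in the data. The dependence on $I$ comes from evaluating that evidence sharply.

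## 3. Model

There are $J\ge2$ arms with unknown drifts $\mu\in\mathbb R^J$, there are $I\ge1$ agents, and the horizon is $T\ge1$. We write $N=IT$ and $\ell=\log N$, and assume $N\ge\max\{J,55\}$, so that $\ell\ge4$. We write $a\lesssim b$ if $a\le \ell^{C}b$ for a universal constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$.

After effort $s$ on arm $j$, agent $i$ has earned $R^i_j(s)=\mu_js+B^i_j(s)$ from it. The $B_j^i$ are independent standard Brownian motions. The agent's drift estimate and its lower envelope are

$$\hat\mu^i_j(s)=\frac{R^i_j(s)}{1+s},\qquad \underline\mu^i_j(s)=\min_{0\le u\le s}\hat\mu^i_j(u). \tag{1}$$

For $s>0$ the law of $\underline\mu^i_j(s)$ has no atoms (Lemma 3 of Lobel et al. [2025] gives it explicitly).

The planner observes the history $\mathcal H_t$ of all efforts and rewards. It may discard arms irrevocably, but must keep at least one. We allow it to randomize and include its random draws in $\mathcal H_0$. An arm is *available* at time $t$ if it was not discarded strictly before $t$.

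Let $\tau^i_j(t)$ be the cumulative effort of agent $i$ on arm $j$. These functions are continuous and non-decreasing, they sum over $j$ to $t$, and they stop growing when the arm is discarded. Each agent follows the available arm with the highest estimate. This keeps the envelopes of the available arms equal, and no higher than those of the discarded arms (Mandelbaum [1987]; Lemma 1 and Corollary 2 of Lobel et al. [2025]). That is,

$$\underline\mu^i_k(\tau^i_k(t))\le\underline\mu^i_j(\tau^i_j(t))\quad\text{for every arm } j\text{ and every arm }k\text{ available at }t. \tag{2}$$

The pooled effort and reward of arm $j$ are $n_j(t)=\sum_i\tau^i_j(t)$ and $S_j(t)=\sum_iR^i_j(\tau^i_j(t))$. With gaps $g_j=\max_k\mu_k-\mu_j$, the regret of a policy $\pi$ is

$$Z_\pi(\mu)=\sum_j g_j\,\mathbb E[n_j(T)].$$

Let $\Delta(\mu)$ be the minimum of $1$ and all positive gaps. We allow arbitrary ties. Since the drifts range over $\mathbb R^J$, we measure regret in units of $\|\mu\|=\max\{1,|\mu_1|,\dots,|\mu_J|\}$. Corollary 4 treats bounded drifts without this normalization.

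A *target* is a non-increasing function $W:(0,1]\to(0,\infty)$, which specifies the regret the planner will accept at each gap. The best factor within which it can be met is

$$V(W)=\inf_\pi\sup_{\mu\in\mathbb R^J}\frac{Z_\pi(\mu)}{\|\mu\|\,W(\Delta(\mu))}.$$

The choice $W\equiv1$ gives the minimax regret $Z^*$.

We use the standard form of Girsanov's theorem for adaptively sampled Brownian motions, which follows from multiparameter optional sampling (Kurtz [1980]). Let $M_h=S_h-\mu_hn_h$. Let $\mathcal F_h$ be generated by the planner's draws and the entire reward paths of all arms other than $h$. For each $\theta\in\mathbb R$,

$$\exp\big(\theta M_h(t)-\theta^2n_h(t)/2\big) \tag{3}$$

is a continuous martingale for the filtration $\mathcal F_h\vee\mathcal H_t$. At any stopping time bounded by $T$, it is the likelihood ratio for replacing $\mu_h$ by $\mu_h+\theta$. The maximal inequality then gives, for $\theta,y>0$ and either sign,

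$$\mathbb P\big(\pm M_h(t)\ge\theta n_h(t)/2+y/\theta\text{ for some }t\le T\,\big|\,\mathcal F_h\big)\le e^{-y}. \tag{4}$$

## 4. Myopic Agents under an Arbitrary Policy

The planner's decisions couple the agents. In this section we bound their efforts by quantities that do not depend on the policy and are independent across agents. All proofs are in the Appendix.

### 4.1 The Case of a Single Agent

We say that agent $i$ *prefers $k$ to $j$ at scale $s>0$* if $\underline\mu^i_k(s)>\underline\mu^i_j(s)$. This is a property of the reward paths alone.

**Lemma 1.** *(i) Suppose that agent $i$ prefers $k$ to $j$ at scale $s$ and that $k$ is available at $t$. Then $\tau^i_j(t)\ge s$ implies $\tau^i_k(t)>s$.*

*(ii) Let $H$ be a set of arms other than $j$, all with drift at least $\mu_j$. The probability that agent $i$ prefers no arm of $H$ to $j$ at scale $s$ is at most $1/(1+|H|)$.*

### 4.2 The Case of Multiple Agents

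Let $U_1,\dots,U_I$ be independent, each distributed as the maximum of $J-1$ independent uniform variables on $[0,1]$. Define

$$Q=\prod_{i=1}^IU_i,\qquad\text{so that}\qquad\mathbb E[Q^a]=\Big(\frac{J-1}{J-1+a}\Big)^I\quad(a>0). \tag{5}$$

We write $q=\mathbb E[Q]=(1-1/J)^I$. When all drifts are equal, $U_i$ is the probability that agent $i$ prefers some other arm to a given one, conditional on her luck with the other arms.

**Lemma 2.** *Suppose that arm $h$ has the highest drift, possibly with ties, and fix $t\in(0,T]$. There is an $\mathcal F_h$-measurable variable $Q_h$ with the law of $Q$ such that, under every policy,*

$$\mathbb P\big(h\text{ is available at }t,\ n_h(t)<t/J\,\big|\,\mathcal F_h\big)\le Q_h .$$

With many agents, we also need the best arm to receive close to its share of the total effort.

**Lemma 3.** *Under the same assumptions,*

$$\mathbb P\big(h\text{ is available at }t,\ n_h(t)<It/(\ell^2J)\big)\le e^2(q+1/N).$$

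## 5. The Central Planner's Problem

For a target $W$, define

$$\Phi(W)=\sup_{0<\delta\le1}\left\{\frac{\min\{\delta N,J/\delta\}}{W(\delta)}+\mathbb E\min\Big\{\frac{\delta N}{W(\delta)},\ \frac{QJ}{\delta^2\,W(1)}\Big\}\right\}+\frac{2^{-I}N}{W(1)} .$$

The following is our main result.

**Theorem 1.** *For all $I,J,T$ as in Section 3 and every target $W$, we have $V(W)\approx\Phi(W)$.*

The first term of $\Phi$ is the centralized cost of learning. The second is the dilemma of the Introduction at resolution $\delta$. Breaking near-ties costs $\delta N$, while resolving them takes effort $J/\delta^2$, which is wasted with conditional probability $Q$. The minimum is inside the expectation because the planner can choose after seeing the data. The last term is the risk that all agents prefer the same inferior arm to the best one.

### 5.1 Regret Lower Bounds

We give one lower bound for each term. They hold for every policy $\pi$. Let $\mathbf e_k$ be the $k$th unit vector. The first bound is classical (Auer et al. [2002b]).

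**Lemma 4.** *For $0<\delta\le1$, $\ \max_kZ_\pi(\delta\mathbf e_k)\ge\frac1{16}\min\{\delta N,J/\delta\}$.*

In the next two results, $b\ge1$ and $0<\gamma\le1$.

**Lemma 5.** *Let $\mu^\pm$ have first coordinate $b$, last coordinate $b\pm\gamma$, and all other coordinates $b-\gamma$. Then*

$$1+Z_\pi(\mu^+)+Z_\pi(\mu^-)\gtrsim\gamma N^{-14\gamma/b}\,2^{-I}N .$$

**Theorem 2.** *Let $J\ge3$ and $\sqrt{J/N}\le\delta\le1$. Set*

$$\mu^0=(b,\dots,b,-b),\qquad\mu^k=\mu^0+\delta\mathbf e_k\ \ (1\le k<J),\qquad\mu^*=(b,\dots,b,b+\gamma),$$

*and $\omega=\log(Jb^2)/(Jb^2)+\gamma/b$. For all $\alpha,\beta>0$,*

$$\alpha\Big(1+\max_{1\le k<J}Z_\pi(\mu^k)\Big)+\beta\big(1+Z_\pi(\mu^*)\big)\gtrsim\gamma N^{-162\omega}\ \mathbb E\min\{\alpha\delta N,\ \beta QJ/\delta^2\}.$$

The construction is guided by a classical fact: a Brownian motion with drift $b$, conditioned to reach a negative level, travels there with drift $-b$ (Williams [1974]). Hence the likelihood ratio of $\mu^*$ to $\mu^0$ stays near $Q$ until the planner discards a non-negligible fraction of the other arms. The proof shows this simultaneously for every small set of discarded arms, so that choosing them adaptively does not help.

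### 5.2 The Proposed Policy

#### 5.2.1 Confidence Bounds and Scores

Let $w(n)=\sqrt{12\ell/n}$. The planner draws independent standard exponential variables $\xi_1,\dots,\xi_J$. Let $\mathcal G$ be the event that, for all $j$, we have $\xi_j\le2\ell$ and

$$|S_j(t)/n_j(t)-\mu_j|\le w(n_j(t))\quad\text{whenever }n_j(t)\ge1 .$$

**Lemma 6.** *Under every policy, $\mathbb P(\mathcal G^c)\le2/N$.*

For each level $r=0,1,\dots$, set

$$\delta_r=2^{-r},\qquad m_r=\frac{768\,\ell}{\delta_r^2},\qquad t_r=\frac{\ell^4Jm_r}{I},\qquad x_r=\frac{\delta_r^3\,N\,W(1)}{J\,W(\delta_r)} .$$

The *level-$r$ score* of arm $j$ is its pooled mean $S_j/n_j$ at the moment when $n_j$ reaches $m_r$. On $\mathcal G$ this score is within $\delta_r/8$ of $\mu_j$. The *level-$r$ deficit* of an arm with such a score is the highest level-$r$ score recorded so far, including those of discarded arms, minus its own.

We call $r$ a *review level* if $t_r\le T$. There are at most $\ell$ review levels.

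#### 5.2.2 The Proposed Discarding Policy

The planner uses the following test to decide when to start breaking ties.

**Definition 1 (Alarm at level $r$).** *All quantities are evaluated at time $t_r$, and the first applicable case is used.*

1. *If $x_r\ge1$ or $I\ge J\ell$, there is no alarm.*
2. *If $I\le J^2$, there is an alarm if and only if $q>x_r$.*
3. *Otherwise let $y=\min\{\log(1/x_r),\ell\}$, and define the anchor $a=\max_{j:n_j\ge1}\{S_j/n_j-w(n_j)\}$. There is an alarm if and only if some available arm $h$ satisfies*
$$n_h<m_r\qquad\text{and}\qquad a\,n_h-S_h\le\sqrt{2yn_h}+1/N .$$

In the third case, an alarm means that an arm is being neglected although the evidence against it is weak.

**Definition 2 (Policy $\pi_W$).** *At each review time $t_r$, unless there has been an earlier alarm, the planner runs the test and activates level $r$. Let $r^*$ be the level of the alarm, with $r^*=\infty$ if there is none.*

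*After an alarm, set $\varepsilon=\delta_{r^*}$, $\eta=\varepsilon/(12\ell)$ and $m_*=48\ell/\eta^2$. An available arm **matures** at the first time $t\ge t_{r^*}$ with $n_j(t)\ge m_*$. It then receives the **final score** $v_j=S_j(t)/n_j(t)+\eta\xi_j$.*

*An arm is discarded as soon as one of the following holds.*

- *(a) Its deficit at an active level $r$ exceeds $3\delta_r/4$.*
- *(b) It is mature and its deficit at an active level $r$ exceeds $\delta_r/2$.*
- *(c) It is mature and another arm, discarded or not, has a higher final score, with ties broken by label.*

*If these rules ever call for discarding all remaining arms, the planner keeps one and takes no further action.*

Rule (c) can discard the best arm. The random bonuses, a device familiar from Kalai and Vempala [2005], save a factor of $J$ in the term $2^{-I}N$. Without them the policy is deterministic, and the same proof applies at the cost of that factor.

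#### 5.2.3 Regret under the Proposed Policy

For the analysis, label the arms so that $\mu_1\ge\dots\ge\mu_J$. We say that review level $r$ is *missed* if $r^*>r$ and $n_1(t_r)<m_r$. The first lemma bounds the probabilities of an alarm and of a miss.

**Lemma 7.** *For each review level $r$,*

$$\mathbb P(\mathcal G,\ r^*=r)\lesssim\mathbb E\min\{1,Q/x_r\}+\|\mu\|/N,$$

$$\mathbb P(\mathcal G,\ r\text{ is missed})\lesssim\mathbb E\min\{Q,x_r\}+1/N .$$

The second shows that breaking ties frees the agents quickly.

**Lemma 8.** *There is an event $\mathcal W$ with $\mathbb P(\mathcal W^c)\lesssim2^{-I}+1/N$ such that, on $\mathcal G\cap\mathcal W$, the total effort spent after an alarm on arms with $g_j>\varepsilon$ is $\lesssim J/\varepsilon^2$.*

Together they give the upper bound in Theorem 1.

**Theorem 3.** *For every target $W$ and every $\mu\in\mathbb R^J$,*

$$Z_{\pi_W}(\mu)\lesssim\|\mu\|\,\Phi(W)\,W(\Delta(\mu)).$$

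### 5.3 The Number of Agents Needed

We now evaluate Theorem 1 for three targets. The first is the worst case.

**Corollary 1.** *The minimax regret satisfies*

$$Z^*\approx\sqrt{JN}+J^{1/3}N^{2/3}\Big(\frac{3J-3}{3J-2}\Big)^I+2^{-I}N .$$

The second gives the tradeoff between separation, agents and regret. Let $Z^*(\Delta)$ be the minimax value of $Z_\pi(\mu)/\|\mu\|$ over instances with $\Delta(\mu)\ge\Delta$.

**Corollary 2.** *For $\sqrt{J/N}\le\Delta\le1$,*

$$Z^*(\Delta)\approx\frac J\Delta+\mathbb E\min\Big\{\frac{QJ}{\Delta^2},\ (QJ)^{1/3}N^{2/3}\Big\}+2^{-I}N .$$

The third asks a single policy to match the centralized benchmark at every gap.

**Corollary 3.** *For $W(\delta)=\min\{J/\delta,\sqrt{JN}\}$,*

$$V(W)\approx1+\sqrt{\frac NJ}\Big(\frac{2J-2}{2J-1}\Big)^I+\frac{2^{-I}N}{J}.$$

Fix $J\ge3$ and let $I=\lceil c\log T\rceil$ with $T\to\infty$. By Corollary 1, $Z^*\approx\sqrt T$ if and only if $c\ge c_J$. By Corollary 3, the benchmark is matched at every gap, up to polylogarithmic factors, if and only if $c\ge c'_J$. The thresholds are

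$$c_J=\frac1{6\log\frac{3J-2}{3J-3}}=\frac J2-\frac5{12}+O(1/J),\qquad c'_J=\frac1{2\log\frac{2J-1}{2J-2}}=J-\frac34+O(1/J).$$

Below either threshold, the loss is a power of $T$. For $J=2$ the term $2^{-I}N$ determines both thresholds.

| Number of arms | 2 | 3 | 10 | 25 |
|---|---|---|---|---|
| Threshold $c$ for the worst case | 0.72 | 1.08 | 4.58 | 12.08 |
| Threshold $c$ for every gap | 1.44 | 2.24 | 9.25 | 24.25 |

The same picture holds for bounded drifts.

**Corollary 4.** *Let $\Psi$ be the right-hand side in Corollary 1. For every $b\ge1$,*

$$N^{-162\log(Jb^2)/(Jb^2)}\,\Psi\ \lesssim\ \inf_\pi\sup_{\mu\in[-2b,2b]^J}Z_\pi(\mu)\ \lesssim\ b\,\Psi .$$

In particular, the formula holds on $[-2,2]^J$ up to polylogarithmic factors once $J\ge\ell^2$. When both $J$ and $b$ are fixed, we determine the exponent only to within the displayed error.

Theorem 12 of Lobel et al. [2025] states that, with fewer than $(1-\beta)J\log T$ agents, a policy with subpolynomial regret on separated instances has polynomial regret when all inferior arms are tied at gap $(\log T)^{-1/2}$. This does not hold as stated. Take $J=30$, $\beta=1/2$, $I=\lceil13\log T\rceil$ and $\Delta=(\log T)^{-1/2}$. The policy of Corollary 2, with or without bonuses, has polylogarithmic regret on that instance and on every fixed instance. Their proof applies a limit for fixed drifts to drifts that vary with $T$. Corollary 3 shows that their quantity $J\log T$ is nevertheless the right threshold for matching the benchmark at every gap.

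### 5.4 Relaxing Myopia

Lobel et al. [2025] suggest that myopia is the least favorable behavior for the planner. Our results make this precise. Call agent $i$ an *index agent* if she follows the leader, in the sense of (2), with $\hat\mu^i_j(s)$ replaced by $f_i(s,R^i_j(s))$. Here $f_i$ is continuous and non-decreasing in the reward, and its lower envelope has no atoms at any positive effort, whatever the drift. This allows different priors and exploration bonuses for different agents, provided that each agent treats the arms symmetrically.

**Theorem 4.** *Theorem 3 holds, with the same policy and constants, for every population of index agents.*

The planner need not know the $f_i$. Since the lower bounds are attained by myopic agents, no population of index agents is harder, up to polylogarithmic factors, for any target.

## 6. Conclusion

We characterized the regret guarantees available to a planner who can only discard arms. Such a planner can match centralized learning, but this takes on the order of $J\log T$ agents. With fewer, it should sometimes withdraw an option that may be the best, so that agents revisit options they have abandoned.

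Three questions remain. We have not optimized the logarithmic factors. We have not found the exact exponent when the number of arms and the range of drifts are both fixed. Finally, our policy uses the horizon, and it would be interesting to know what can be achieved without it.

## A. Appendix

### A.1 Proofs for Section 4

We couple different drifts by using the same Brownian motions, so that envelopes are non-decreasing in the drift. Let $\nu^i_j\ge\underline\mu^i_j$ be the envelope obtained by raising $\mu_j$ to $\max_k\mu_k$. For each agent these envelopes are independent and identically distributed across arms.

#### A.1.1 Proof of Lemma 1

For (i), property (2) gives

$$\underline\mu^i_k(\tau^i_k(t))\le\underline\mu^i_j(\tau^i_j(t))\le\underline\mu^i_j(s)<\underline\mu^i_k(s).$$

Envelopes are non-increasing in effort, so $\tau^i_k(t)>s$.

For (ii), lowering the drifts in $H$ to $\mu_j$ enlarges the event. It then says that a given one of $1+|H|$ independent variables with a common atomless law is the largest. ∎

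#### A.1.2 Proof of Lemma 2

Let $s=t/J$. By time $t$, each agent has put effort at least $s$ on some arm. If she prefers $h$ to all other arms at scale $s$ and $h$ is available, Lemma 1(i) gives $\tau^i_h(t)\ge s$. The event in the lemma therefore implies

$$\nu^i_h(s)=\underline\mu^i_h(s)\le\max_{k\ne h}\nu^i_k(s)\quad\text{for every }i .$$

Let $F_i$ be the continuous distribution function of $\nu^i_h(s)$. Given $\mathcal F_h$, the displayed event has probability

$$Q_h=\prod_i\max_{k\ne h}F_i(\nu^i_k(s)).$$

The variables $F_i(\nu^i_k(s))$ are independent and uniform, so $Q_h$ has the law of $Q$. ∎

#### A.1.3 Proof of Lemma 3

Fix an agent and omit her index. Let $\tau^\circ$ be her efforts at time $t$ when all drifts are raised to $\mu_h$ and nothing is discarded. By (2), $\nu_j(\tau^\circ_j)$ has the same value $L$ for all $j$. Let $\tau$ be her actual efforts at time $t$.

We claim that almost surely $\tau_h\ge\tau^\circ_h$ if $h$ is available. Otherwise $\tau_j>\tau^\circ_j$ for some $j\neq h$, and (2) gives

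$$L=\nu_h(\tau^\circ_h)\le\nu_h(\tau_h)=\underline\mu_h(\tau_h)\le\underline\mu_j(\tau_j)\le\nu_j(\tau_j)\le\nu_j(\tau^\circ_j)=L .$$

Then $\nu_h$ and $\nu_j$ both equal $L$ on intervals of positive length. Hence $\nu_h(u)=\nu_j(u')$ for some positive rationals $u,u'$. This has probability zero, by independence and the absence of atoms.

The same argument shows that $\tau^\circ$ is almost surely unique, and hence exchangeable across arms. Thus the shares $Y_i=\tau^{\circ,i}_h/t\in[0,1]$ are independent with mean $1/J$. By convexity,

$$\mathbb E[e^{-\ell Y_i}]\le1-\frac1J+\frac1{JN}\le\Big(1-\frac1J\Big)e^{1/N}.$$

Since $I\le N$ and $e^{I/J}\le1/q$, Markov's inequality yields

$$\mathbb P\Big(\sum_iY_i<\frac I{\ell^2J}\Big)\le e^{I/(\ell J)}\,e\,q\le e\,q^{1-1/\ell}\le e^2\max\{q,1/N\}.\qquad∎$$

### A.2 Proofs for Section 5.1

We use two facts about an arm with drift $b>0$. First, a standard Brownian motion crosses the line $u+vs$, for $u,v>0$, with probability $e^{-2uv}$. Therefore

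$$\mathbb P\big(\underline\mu(\infty)\le-u\big)=e^{-2u(b+u)}\qquad(u\ge0). \tag{6}$$

Second, let $\lambda$ be the last zero of $bs+B(s)$. By time inversion and the reflection principle, $\mathbb P(\lambda>u)=\mathbb P(\min_{s\le1/u}B(s)\le-b)=\mathbb P(\chi^2_1>b^2u)$. Thus $b^2\lambda$ has the $\chi^2_1$ law.

#### A.2.1 Proof of Lemma 4

Choose $t$ with $It=\min\{N,J/(4\delta^2)\}$. Let $\mathbb E_0$ and $\mathbb E_k$ refer to the drifts $0$ and $\delta\mathbf e_k$. By (3), the relative entropy of the first law with respect to the second on $\mathcal H_t$ is $\delta^2\mathbb E_0[n_k(t)]/2$. The inequalities of Pinsker and Jensen give

$$\frac1J\sum_k\mathbb E_k[n_k(t)]\le It\Big(\frac1J+\sqrt{\frac{\delta^2It}{4J}}\Big)\le\frac34It .$$

For some $k$ the regret is therefore at least $\delta It/4$. ∎

#### A.2.2 Proof of Lemma 5

We may assume $I\le2\ell$, since otherwise $2^{-I}N\le1$. Let $\mathbb P_0$ refer to the instance $(\mu^++\mu^-)/2$, in which arms $1$ and $J$ both have drift $b$. Let $\sigma$ be the minimum of $T/2$ and the time at which arm $1$ is discarded.

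With probability $2^{-I}$, we have $\underline\mu^i_J(\infty)<\underline\mu^i_1(\infty)$ for all $i$. In that case (2) shows that by time $\sigma$ no agent has reached the all-time minimum of her estimate of arm $J$. This minimum is negative, so $n_J(\sigma)\le\sum_i\lambda_i$, where $\lambda_i$ is the last zero of $R^i_J$.

Since $\mathbb E[e^{\chi^2_I/4}]=2^{I/2}\le N$, we have $\sum_i\lambda_i\le12\ell/b^2$ except with probability $N^{-2}$. By (4), $|M_J|\le bn_J/2+2\ell/b$ at all times, except with probability $2N^{-2}$. Hence, on an event of $\mathbb P_0$-probability at least $2^{-I}-3N^{-2}$,

$$n_J(\sigma)\le12\ell/b^2\qquad\text{and}\qquad|M_J(\sigma)|\le8\ell/b .$$

On this event, (3) shows that the likelihood ratios of both $\mu^+$ and $\mu^-$ at time $\sigma$ are at least $N^{-14\gamma/b}$. It follows that

$$\mathbb P_{\mu^-}(\sigma<T/2)+\mathbb P_{\mu^+}\big(\sigma=T/2,\ n_J(\sigma)\le12\ell\big)\ge N^{-14\gamma/b}\big(2^{-I}-3N^{-2}\big).$$

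The first event costs at least $\gamma N/2$ under $\mu^-$. The second costs at least $\gamma N/2-12\ell$ under $\mu^+$. ∎

#### A.2.3 Proof of Theorem 2

Note that $J/\delta^2\le N$. If $I>J\ell$, then $q\le1/N$ and the right-hand side is at most $\beta$. It is also at most $\beta$ if $\omega\ge1/16$. We therefore assume $I\le J\ell$ and $\omega<1/16$. Set

$$K=J-1,\qquad\rho=\frac1{24\ell^2},\qquad z=\frac{2\log(Jb^2)}K,\qquad It=\frac{\rho K}{2\ell\delta^2}.$$

Then $t\le T/2$, $I/K\le2\ell$, and $z/b^2+\gamma/b\le4\omega<1/4$. Let $\mathbb P_0$ refer to $\mu^0$. Let $E$ be the event that at most $\rho K$ of the arms $1,\dots,K$ are discarded before $t$.

*Step 1: the cost of discarding early.* Call arm $k\le K$ *premature* if it is discarded before $t$ and $n_k(t)\le1/(\ell\delta^2)$. By (4) with $\theta=2\ell\delta$ and $y=2\ell$, we have $-\delta M_k(t)\le\ell\delta^2n_k(t)+1$ except with probability $N^{-2}$. If this holds and $k$ is premature, the likelihood ratio of $\mu^k$ to $\mu^0$ at time $t$ is at least $e^{-3}$. Discarding $k$ before $T/2$ costs at least $\delta N/2$ under $\mu^k$. Thus

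$$\mathbb P_0(k\text{ is premature})\le\frac{2e^3Z_\pi(\mu^k)}{\delta N}+N^{-2}.$$

At most $\ell\delta^2It=\rho K/2$ arms have $n_k(t)>1/(\ell\delta^2)$. On $E^c$, more than $\rho K/2$ arms are therefore premature. Markov's inequality gives

$$\delta N\,\mathbb P_0(E^c)\lesssim1+\max_kZ_\pi(\mu^k). \tag{7}$$

*Step 2: a few discards barely move the envelopes.* For $k\le K$, let $u^i_k=-\underline\mu^i_k(\infty)$ and $Y^i_k=2u^i_k(b+u^i_k)$. By (6), the $Y^i_k$ are independent standard exponential variables, and $u^i_k\le Y^i_k/(2b)$. Let $\zeta_i=\min_{k\le K}Y^i_k$. Then $\exp(-\sum_i\zeta_i)$ has the law (5), and we identify it with $Q$.

Each of the following statements fails with $\mathbb P_0$-probability at most $N^{-2}$.

- (i) For every $A\subset\{1,\dots,K\}$ with $|A|\le\rho K$, we have $\sum_i\big(\min_{k\le K,\,k\notin A}Y^i_k-\zeta_i\big)\le1/\ell$.
- (ii) $\sum_i\zeta_i\le8\ell$.
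- (iii) $S_J(t)+bn_J(t)\le bn_J(t)/2+2\ell/b$.

For (i), fix $A$ of size $d$ with $1\le d\le\rho K$. By memorylessness, each summand is zero with probability $1-d/K$ and is otherwise exponential with rate $K-d$. Its moment generating function at $(K-d)/2\ge K/4$ equals $1+d/K$. The failure probability for $A$ is thus at most

$$e^{-K/(4\ell)}(1+d/K)^I\le e^{-6\ell d+2\ell d}=N^{-4d}.$$

There are at most $N^d$ sets of size $d$, and $\sum_{d\ge1}N^{-3d}\le N^{-2}$.

For (ii), apply Markov's inequality to $\mathbb E[e^{\sum_i\zeta_i/2}]=(1-\frac1{2K})^{-I}\le e^{I/K}\le N^2$. Statement (iii) is (4) with $\theta=b$ and $y=2\ell$.

*Step 3: the cost of waiting.* Let $D=\{\max_i\zeta_i\le z\}$, and suppose that $E$, $D$ and (i)–(iii) all hold. All quantities below are evaluated at time $t$.

Apply (i) to the set of discarded arms among $1,\dots,K$. There are numbers $y_i\ge0$ with $\sum_iy_i\le1/\ell$ such that, for each agent $i$, some available arm $k\le K$ has $Y^i_k=\zeta_i+y_i$. By (2),

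$$\hat\mu^i_J(\tau^i_J)\ge\underline\mu^i_k(\infty)\ge-\frac{\zeta_i+y_i}{2b}.$$

This holds whether or not arm $J$ has been discarded. We multiply by $1+\tau^i_J$, sum over $i$, and use (iii) to obtain

$$b^2n_J-4\ell\ \le\ -2bS_J\ \le\ \sum_i\zeta_i+1+(z+1/\ell)\,n_J . \tag{8}$$

Since $z+1/\ell\le b^2/2$, statement (ii) and (8) give $n_J\le26\ell/b^2$. Substituting this into the right side of (8),

$$-2bS_J+b\gamma n_J\le\sum_i\zeta_i+27+104\,\ell\omega .$$

By (3) and (ii), the log-likelihood ratio of $\mu^*$ to $\mu^0$ is

$$-\Big(1+\frac\gamma{2b}\Big)\big(-2bS_J+b\gamma n_J\big)\ \ge\ \log Q-41-160\,\ell\omega .$$

Consequently,

$$\mathbb P_{\mu^*}\big(n_J(t)\le26\ell\big)\ge e^{-41}N^{-160\omega}\big(\mathbb E_0[Q\mathbf 1_{E\cap D}]-3N^{-2}\big).$$

Under $\mu^*$ this event costs at least $\gamma It-26\ell$, and $It\approx J/\delta^2$. Hence

$$1+Z_\pi(\mu^*)\gtrsim\gamma N^{-160\omega}\,\frac J{\delta^2}\,\mathbb E_0[Q\mathbf 1_{E\cap D}]. \tag{9}$$

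*Step 4: combining the two costs.* Let $X=\min\{\alpha\delta N,\beta QJ/\delta^2\}$. We add $\alpha$ times (7) to $\beta$ times (9). This shows that the left-hand side of the theorem is $\gtrsim\gamma N^{-160\omega}\,\mathbb E_0[X\mathbf 1_D]$.

Both $X$ and $\mathbf 1_D$ are non-increasing functions of the independent variables $\zeta_i$. Such functions are non-negatively correlated (Harris [1960]), so $\mathbb E_0[X\mathbf 1_D]\ge\mathbb E[X]\,\mathbb P_0(D)$. Finally,

$$\mathbb P_0(D)=\big(1-(Jb^2)^{-2}\big)^I\ge\exp\big(-2J\ell/(Jb^2)^2\big)\ge N^{-2\omega}.\qquad∎$$

### A.3 Proofs for Section 5.2

We first record three properties of $\pi_W$ that hold on $\mathcal G$.

- **(P1)** Rules (a) and (b) at level $r$ discard only arms with $g_j>\delta_r/4$. In particular, arm $1$ is not discarded before it matures.
- **(P2)** If level $r$ is active and arm $1$ has a level-$r$ score, any arm with $g_j>\delta_r$ is discarded once it has such a score.
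- **(P3)** If arms $1$ and $j$ have final scores and $v_j\ge v_1$, then $g_j\le\eta+2\ell\eta\le\varepsilon/4$.

The first two hold because level-$r$ scores have error at most $\delta_r/8$. The third holds because $w(m_*)=\eta/2$.

Once arm $1$ has matured, (P1) and (P3) show that no rule applies to the arm with the highest final score. On $\mathcal G$, the rules therefore never call for discarding all arms. Note also that $m_*\ge m_{r^*}$, so a mature arm has scores at all active levels.

#### A.3.1 Proof of Lemma 6

Following Robbins and Siegmund [1970], we integrate (3) against the standard normal law in $\theta$. This gives the martingale $(1+n_j)^{-1/2}\exp\big(M_j^2/(2+2n_j)\big)$. It stays below $N^2$ except with probability $N^{-2}$. In that case, whenever $n_j\ge1$,

$$M_j^2\le(1+n_j)\big(\log(1+N)+4\ell\big)\le12\,\ell\, n_j .$$

Also $\mathbb P(\xi_j>2\ell)=N^{-2}$. A union bound over the $J\le N$ arms completes the proof. ∎

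#### A.3.2 Proof of Lemma 7

On both events in the lemma, arm $1$ is available at $t_r$ by (P1). Since $m_r=It_r/(\ell^4J)$, Lemma 3 gives

$$\mathbb P(\mathcal G,\ r\text{ is missed})\le e^2(q+1/N). \tag{10}$$

We follow the three cases of Definition 1.

*Case 1.* There is no alarm, and either $q=\mathbb E\min\{Q,x_r\}$ or $q\le1/N$. So (10) suffices.

*Case 2.* The variable $-\log Q$ has mean $I/(J-1)$ and standard deviation $\sqrt I/(J-1)$. By Cantelli's inequality and $I\le J^2$, with probability at least $1/2$ it is at most

$$\frac{I+\sqrt I}{J-1}\le\frac IJ+4\le-\log q+4 .$$

Hence $\mathbb E\min\{Q,x_r\}\ge\frac12e^{-4}\min\{q,x_r\}$. If $q>x_r$, the first bound is trivial and the level is not missed on $\mathcal G$. If $q\le x_r$, there is no alarm and (10) gives the second bound.

*Case 3.* Now $x_r<1$ and $J^2<I<J\ell$. Thus $J<\ell$, $I<\ell^2$ and $t_r/J\ge\ell^2m_r$. Put $x=e^{-y}=\max\{x_r,1/N\}$.

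We first bound the probability of a miss. On $\mathcal G$ we have $a\le\mu_1$, so a miss implies that, at time $t_r$,

$$-M_1>\sqrt{2yn_1}+1/N . \tag{11}$$

We claim that (11) has conditional probability $\lesssim x$ given $\mathcal F_1$. This is trivial if $y<2$. Otherwise, consider the geometric grid with ratio $1+1/y$ that starts at $N^{-1/2}$ and ends at its first point above $yN$. It has $O(\ell^2)$ points. For $0<n\le N$, let $\theta$ be the smallest grid point that is at least $\min\{\sqrt{2y/n},\,yN\}$. Then

$$\frac{\theta n}2\le\Big(1+\frac1y\Big)\frac{\sqrt{2yn}}2\qquad\text{and}\qquad\frac{y-1}\theta\le\Big(1-\frac1y\Big)\frac{\sqrt{2yn}}2+\frac1N .$$

So (11) implies $-M_1\ge\theta n_1/2+(y-1)/\theta$ for some grid point $\theta$. The claim follows from (4) and a union bound.

A miss on $\mathcal G$ also implies the event of Lemma 2 with $h=1$. Its conditional probability given $\mathcal F_1$ is therefore $\lesssim\min\{Q_1,x\}$. Taking expectations proves the second bound.

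We now bound the probability of an alarm. We may assume $\|\mu\|\le N$, since otherwise the bound is trivial. By Lemma 2, the event that arm $1$ is available with $n_1(t_r)<t_r/J$ has probability at most $q\le\mathbb E\min\{1,Q/x_r\}$. Outside this event and on $\mathcal G\cap\{r^*=r\}$,

$$a\ge\mu_1-2w(\ell^2m_r)=\mu_1-\sqrt{48/(\ell m_r)} .$$

Let $z=\sqrt{2y}+\sqrt{48/\ell}$, so that $z^2/2\le y+16$. An alarm caused by arm $h$ then implies the event

$$A_h=\big\{h\text{ is available},\ \ n_h<t_r/J,\ \ \mu_1n_h-S_h\le z\sqrt{n_h}+1/N\big\}\in\mathcal H_{t_r}.$$

Let $\mu'$ be obtained from $\mu$ by raising $\mu_h$ to $\mu_1$. By (3) and $g_h\le2N$, the log-likelihood ratio of $\mu'$ to $\mu$ on $A_h$ is

$$-g_h(\mu_1n_h-S_h)+\frac{g_h^2n_h}2\ \ge\ -\frac{z^2}2-\frac{g_h}N\ \ge\ -y-18 .$$

Arm $h$ has the highest drift under $\mu'$, and the two instances give the same law to $\mathcal F_h$. Lemma 2 therefore gives

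$$\mathbb P_\mu(A_h\mid\mathcal F_h)\le\min\big\{1,\ e^{18}\,\mathbb P_{\mu'}(A_h\mid\mathcal F_h)/x\big\}\le e^{18}\min\{1,Q_h/x_r\}.$$

Taking expectations and summing over the $J<\ell$ arms proves the first bound. ∎

#### A.3.3 Proof of Lemma 8

We work on $\mathcal G$, after an alarm. By rule (c), at most one mature arm remains at any time. We call it the *incumbent*. Any other remaining arm matures when its effort reaches $m_*$. So the total effort spent on non-incumbents after the alarm is at most $Jm_*$.

For each arm $j$ with $g_j>\varepsilon$, let $D_j$ be the length of the time interval during which it is the incumbent. These intervals are disjoint. Since $m_*\approx1/\varepsilon^2$, it suffices to show that $I\sum_jD_j\lesssim Jm_*$.

For $j\ge2$, define

$$H_j=\{1\}\cup\{k:\ 1<k<j,\ \xi_k>\xi_j+1\}.$$

*Claim.* While an arm $j$ with $g_j>\varepsilon$ is the incumbent, every $k\in H_j$ remains and has $n_k<m_*$.

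Suppose first that $k$ has matured. If $k=1$, then $v_k>v_j$ by (P3). Otherwise

$$v_k\ge\mu_k-\eta/2+\eta\xi_k>\mu_j+\eta/2+\eta\xi_j\ge v_j .$$

In both cases rule (c) would have discarded $j$. So $k$ has not matured, and it could have been discarded only by rule (a), at some active level $r$. Since $\mu_k\ge\mu_j$, the level-$r$ score of $j$ exceeds that of $k$ by at most $\delta_r/4$. The deficit of $j$ would then exceed $\delta_r/2$, and rule (b) would have discarded $j$. This proves the claim.

*Few agents: $I\le16\ell$.* If $I=1$, take $\mathcal W$ empty. Otherwise, let $\mathcal W$ be the following event: for each of the at most $\ell$ possible values of $m_*$ and each $j\ge2$, some agent prefers some arm of $H_j$ to $j$ at scale $m_*$.

By the claim and Lemma 1(i), that agent's effort on $j$ stays below $m_*$ while $j$ is the incumbent. She therefore spends at least $D_j-m_*$ on non-incumbents during this interval. Summing over $j$ gives $\sum_jD_j\le2Jm_*$, which suffices.

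It remains to bound $\mathbb P(\mathcal W^c)$. Given the uniform variable $u=e^{-\xi_j}$, the number $|H_j|-1$ is binomial with parameters $j-2$ and $u/e$. Thus

$$\mathbb P(|H_j|=k+1)\le e\int_0^1\binom{j-2}kp^k(1-p)^{j-2-k}\,dp=\frac e{j-1}\qquad(0\le k\le j-2).$$

The sets $H_j$ are independent of the reward paths. By Lemma 1(ii) and $I\ge2$,

$$\mathbb P(\mathcal W^c)\le\ell\sum_{j=2}^J\frac e{j-1}\sum_{k\ge0}(k+2)^{-I}\le3e\,\ell\,(1+\log J)\,2^{-I}.$$

*Many agents: $I>16\ell$.* Let $s=8m_*/I$. Let $\mathcal W$ be the event that, for each possible $m_*$ and each $j\ge2$, at least $I/4$ agents prefer arm $1$ to $j$ at scale $s$. By Lemma 1(ii) and Hoeffding's inequality, $\mathbb P(\mathcal W^c)\le\ell Je^{-I/8}\le\ell/N$.

Suppose $D_j>0$. At the end of $j$'s interval, the claim shows that arm $1$ is available and $n_1\le m_*$. So at most $I/8$ agents have $\tau^i_1>s$. By Lemma 1(i), at least $I/8$ agents have $\tau^i_j<s$. Each of them spends at least $D_j-s$ on non-incumbents during the interval. Hence $\frac I8\sum_j(D_j-s)\le Jm_*$, and so $I\sum_jD_j\le16Jm_*$. ∎

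#### A.3.4 Proof of Theorem 3

Write $\Delta=\Delta(\mu)$ and $\Phi=\Phi(W)$. We first work on $\mathcal G\cap\mathcal W$. Let $N_r$ be the total effort up to time $T$ on arms with $g_j>\delta_r$, and let

$$X=\sum_{v\text{ missed}}J/\delta_v^2 .$$

We claim that

$$N_r\lesssim J/\delta_r^2+X\qquad\text{for every level }r\le r^*. \tag{12}$$

Let $u\ge r$ be the first level that is not a missed review level. Then $u\le r^*$, and there are three possibilities.

- If $t_u>T$, then $N_r\le N<It_u$.
- If $u=r^*$, then Lemma 8 gives $N_r\lesssim It_u+J/\delta_u^2$.
- Otherwise level $u$ is activated at $t_u$ and $n_1(t_u)\ge m_u$. Then (P2) gives $N_r\le It_u+Jm_u$.

In each case $N_r\lesssim J/\delta_u^2$. Either $u=r$, or level $u-1$ is missed and $J/\delta_u^2\le4X$. This proves (12).

Arms with $g_j\le\delta_{r^*}$ contribute at most $\delta_{r^*}N\,\mathbf 1\{\Delta\le\delta_{r^*}\}$ to the regret, where $\delta_\infty=0$. For any other arm, let $r\le r^*$ be the first level with $\delta_r<g_j$. Then $g_j\le2\|\mu\|\delta_r$ and $\delta_r\ge\Delta/2$. Using (12), $N_r\le N$ and $\sum_r\delta_r=2$, we obtain

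$$\sum_jg_jn_j(T)\lesssim\delta_{r^*}N\,\mathbf 1\{\Delta\le\delta_{r^*}\}+\|\mu\|\sum_{r:\,\delta_r\ge\Delta/2}\min\{\delta_rN,J/\delta_r\}+\|\mu\|X . \tag{13}$$

The sum in the middle consists of two geometric series. It is at most a constant times $\sup_{\Delta\le\delta\le1}\min\{\delta N,J/\delta\}$, and this supremum is at most $\Phi W(\Delta)$.

For the other two terms, let

$$\psi_r=\mathbb E\min\Big\{\frac{\delta_rN}{W(\delta_r)},\frac{QJ}{\delta_r^2W(1)}\Big\}\le\Phi .$$

The definition of $x_r$ gives

$$\delta_rN\,\mathbb E\min\{1,Q/x_r\}=W(\delta_r)\psi_r\qquad\text{and}\qquad\frac J{\delta_r^2}\,\mathbb E\min\{Q,x_r\}=W(1)\psi_r .$$

There are at most $\ell$ review levels, and each satisfies $J/\delta_r^2\le N$. By Lemma 7 and the monotonicity of $W$, the first and last terms of (13) have expectation $\lesssim\|\mu\|(\Phi W(\Delta)+1)$ on $\mathcal G\cap\mathcal W$.

The complement of $\mathcal G\cap\mathcal W$ contributes at most $2\|\mu\|N$ times its probability. By Lemmas 6 and 8, this is $\lesssim\|\mu\|(2^{-I}N+1)$. Finally, taking $\delta=1$ in the definition of $\Phi$ shows that $2^{-I}N+1\le\Phi W(1)\le\Phi W(\Delta)$. ∎

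### A.4 Proofs of Theorems 1 and 4 and the Corollaries

#### A.4.1 Proof of Theorem 1

The upper bound is Theorem 3. For the lower bound, fix a policy $\pi$ and let $V_\pi$ be the supremum in the definition of $V(W)$. We bound each term of $\Phi(W)$.

Since $\Delta(\delta\mathbf e_k)=\delta$, Lemma 4 shows that the first term is at most $16V_\pi$. In particular, $1/W(\delta)\le1/W(1)\le16V_\pi$ for all $\delta$. This absorbs the additive constants in Lemma 5 and Theorem 2.

In those two results, take $b=\ell$ and $\gamma=1$. All instances then have $\|\mu\|\le\ell+1$. Also $\omega\le2/\ell$, so $N^{-162\omega}$ and $N^{-14\gamma/b}$ are bounded below by universal constants.

Since $\Delta(\mu^\pm)=1$, Lemma 5 shows that the last term is $\lesssim V_\pi$.

For the middle term, suppose $J\ge3$ and $\delta\ge\sqrt{J/N}$. Then $\Delta(\mu^k)=\delta$ and $\Delta(\mu^*)=1$. Theorem 2 with $\alpha=1/W(\delta)$ and $\beta=1/W(1)$ shows that the term is $\lesssim V_\pi$. If $\delta<\sqrt{J/N}$, the middle term is at most the first. If $J=2$ and $\delta\ge\sqrt{J/N}$, it is at most $qN/W(1)$, which is the last. ∎

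#### A.4.2 Proofs of Corollaries 1–4

Let $\delta^\circ=\sqrt{J/N}$. Every subinterval of $[\delta^\circ,1]$ is covered, up to factors of two, by $O(\ell)$ of its points. For the functions below, changing $\delta$ by a factor of two changes the value by at most a factor of four. We may therefore exchange the supremum over $\delta$ with the expectation, at a cost of $O(\ell)$.

*Corollary 2.* Take $W=1$ on $[\Delta,1]$ and $W=N$ on $(0,\Delta)$. Instances with $\Delta(\mu)<\Delta$ contribute at most $2$ to $V(W)$, while $Z^*(\Delta)\ge1/8$ by Lemma 4. So $V(W)\approx Z^*(\Delta)$. Values $\delta<\Delta$ contribute at most $2$ to $\Phi(W)$. The result follows from

$$\sup_{\Delta\le\delta\le1}\min\{\delta N,QJ/\delta^2\}=\min\big\{QJ/\Delta^2,\ (QJ)^{1/3}N^{2/3}\big\}.$$

*Corollary 1.* Take $W\equiv1$. Values $\delta<\delta^\circ$ contribute at most $2\sqrt{JN}$. With $\Delta=\delta^\circ$, the last display equals $(QJ)^{1/3}N^{2/3}$ unless $Q<\delta^\circ$. In that case both quantities are at most $\sqrt{JN}$. Now apply (5) with $a=1/3$.

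*Corollary 3.* Here $W(1)=J$. The first term of $\Phi(W)$ has supremum $1$, and values $\delta<\delta^\circ$ contribute at most $2$. Moreover,

$$\sup_{\delta^\circ\le\delta\le1}\min\{\delta^2N/J,\ Q/\delta^2\}=\sqrt{QN/J}$$

unless $Q<J/N$, in which case both sides are at most $1$. Now apply (5) with $a=1/2$.

*Corollary 4.* The upper bound follows from Theorem 3 with $W\equiv1$. For the lower bound, repeat the proof of Theorem 1 with $W\equiv1$, the given $b$ and $\gamma=1/\ell$, without dividing by $\|\mu\|$. All instances lie in $[-2b,2b]^J$, and $N^{-\gamma/b}\ge1/e$. ∎

#### A.4.3 Proof of Theorem 4

The policy $\pi_W$ uses only pooled efforts and rewards. Its analysis involves the agents only through (3), (4) and Lemmas 1–3. Statements (3) and (4) hold for any non-anticipating allocation of effort. The proofs of Lemmas 1–3 use only property (2) and the following facts about the envelopes: they are independent, atomless and non-decreasing in the drift, and each agent applies the same rule to every arm. All of these hold for index agents. ∎
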